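# Riemannian Ordinary Least Squares Across the Cut Locus

Claude

*Autonomous unpublished manuscript*

## Abstract

Angles, rotations and directions used as predictors often cover their whole manifold. Riemannian ordinary least squares (ROLS), introduced by Chen, Huang and Zeng, lifts such predictors by the logarithm at their empirical Fréchet means, and its inference assumes that they avoid the cut locus. We determine the closed manifolds on which this assumption can be dropped. For a correctly specified model with positive predictor densities, ROLS is asymptotically normal and its pairs bootstrap is consistent if and only if every geodesic from the mean of each active predictor minimizes up to its first conjugate point. A compact symmetric space has this property exactly when it is simply connected. The round sphere is the only closed surface that has it at every point. When the property fails, the limit is biased and non-Gaussian, the bootstrap recovers on average the fraction $\sqrt2-1$ of the bias, and the excess prediction error is of order $n^{-1/2}$. On the flat two-torus, the asymptotic level of the $t$-test can be arbitrarily close to one. The same discontinuity makes the responses informative about the predictor means. On tori and $\mathrm{SO}(3)$, a second least-squares step estimates these means at rate $n$ and restores both normality and $1/n$ prediction error.

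## 1 Introduction

A regression coefficient is useful to a scientist when it comes with a reliable standard error. Chen, Huang and Zeng (2026) supply one for regression on manifolds. Their ROLS estimator takes the logarithm of each variable at its Fréchet mean, transports the results to one tangent space, and solves the normal equations there. They prove asymptotic normality, bootstrap validity and an $O(n^{-1})$ excess prediction error when every variable stays away from the cut locus of its mean. Periodic predictors, such as the dihedral angles in their protein study, need not satisfy that condition. We ask: **on which manifolds do the ROLS coefficient tests remain valid when the predictors have full support?**

Existing results suggest that they should remain valid everywhere. The branch-sensitivity theorem of Chen et al. concerns a set of positive probability with two shortest logarithms, and no such set exists at a Fréchet mean (Le and Barden, 2014; Lytchak and Huckemann, 2025). For the mean itself, density on the cut locus changes the Hessian and preserves normality as long as that Hessian is nonsingular (Hotz and Huckemann, 2015; Hotz, Le and Wood, 2024; Nakabayashi, 2026). Qiu, Yao and Yu (2026) show that the average of the logarithm against any continuous weight is continuously differentiable in the base point. Linear expansions in the base point also underlie the limit theorems for cross-covariances (Soto et al., 2026) and tangent contrasts (Pal, 2026). Table 1 lists the closest results.

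**Table 1.** Limit theorems with an estimated base point.

| Work | Statistic | Density on the cut locus | Limit at rate $\sqrt n$ |
|---|---|---|---|
| Chen et al. (2026) | ROLS coefficients | × | Gaussian |
| Hotz et al. (2024) | Fréchet mean | ✓ | Gaussian |
| Qiu et al. (2026) | Huber mean | ✓ | Gaussian |
| **This paper** | ROLS coefficients | ✓ | Gaussian exactly under a geometric criterion |

Regression behaves differently because the weight that multiplies the logarithm is the regression function. Under the ROLS model, that function jumps on the same set as the logarithm. On the circle, moving the base point by $h$ sends a fraction $f(\pi)|h|$ of the observations to the other branch, where $f(\pi)$ is the density at the antipode. Each of them acquires an error of size $2\pi$. The predictor therefore has mean squared measurement error of order $|h|$, and the resulting attenuation is as large as the standard error.

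We make four contributions:

- We compute this measurement error on every closed manifold and identify when its leading term vanishes (Theorems 3.2 and 3.3).
- We derive the limit laws of the excess prediction error and of the coefficients (Theorems 4.2 and 4.3).
- We characterize when normality and bootstrap consistency hold, and give designs in which the tests reject a true null with probability close to one (Corollaries 4.4 and 4.5, Section 5).
- We give two corrections, one of which estimates the predictor means at rate $n$ (Corollary 4.6 and Theorem 4.7).

Two ideas are borrowed from Euclidean statistics. Bootstrap failure for directionally differentiable functionals is due to Dümbgen (1993) and Fang and Santos (2019). Rate-$n$ estimation of a jump location is familiar from threshold regression (Chan, 1993).

## 2 Notation and Preliminaries

Let $M$ be a closed, connected, smooth Riemannian manifold of dimension $d$, and put $c(a,x)=\frac12d_M(a,x)^2$. The relation $x\in\mathrm{Cut}(a)$ is symmetric and closed, and $\mathrm{Cut}(a)$ has volume zero. Let $\mathrm{Log}_ax$ be a Borel choice of shortest vector from $a$ to $x$. Write $\Gamma_{a\to b}$ for parallel transport along the shortest geodesic.

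In charts, $c$ is semiconcave in each variable, uniformly in the other. The vector $-\mathrm{Log}_ax$ is a supergradient of $c(\cdot,x)$ at $a$ (Cordero-Erausquin et al., 2001). Off the cut locus, $c$ is smooth and this vector is its gradient. For small $h\in T_aM$, define
$$a_h=\mathrm{Exp}_ah,\qquad L_h(x)=\Gamma_{a_h\to a}\mathrm{Log}_{a_h}x,\qquad \Delta_h=L_h-L_0 .$$

A *cleave point* of $a$ is a point reached from $a$ by exactly two shortest geodesics, along neither of which it is conjugate to $a$. We use the following fact (Hebda, 1987; Mantegazza, Mascellani and Uraltsev, 2014, Theorem 2.7). The set $\mathcal C(a)$ of cleave points is a smooth hypersurface, relatively open in $\mathrm{Cut}(a)$, and
$$\mathcal H^{d-1}\big(\mathrm{Cut}(a)\setminus\mathcal C(a)\big)=0. \tag{1}$$
At a cleave point, parametrize the two geodesics on $[0,1]$. Call their initial velocities $\ell_1,\ell_2$ and their final velocities $\tau_1,\tau_2$. Put $\delta=\ell_1-\ell_2$, which is defined up to sign, and $d\mu_a=d\mathcal H^{d-1}/|\tau_1-\tau_2|$.

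We write $P$ and $P_n$ for population and sample averages and $\Rightarrow$ for weak convergence. The letter $K$ denotes a constant that may change between occurrences. Suprema that may be nonmeasurable are handled in outer probability.

## 3 ROLS Across the Cut Locus

### 3.1 Model and Estimation

We observe independent copies of $(Y,X_1,\dots,X_p,z)\in M^{p+1}\times\mathbb R^q$. Put $X_0=Y$ and $X=(X_1,\dots,X_p)$. Let $a_j$ be the Fréchet mean of $X_j$, and let $L^j_h$ be the map $L_h$ at $a_j$. Identify $T_{a_0}M$ with $\mathbb R^d$.

The nuisance parameter $\theta=(h_0,\dots,h_p,t)$ moves the base points to $(a_j)_{h_j}$ and the centre of $z$ to $Ez+t$. After transport back to $T_{a_0}M$, the lifted variables are
$$w(\theta)=L^0_{h_0}(Y),\qquad u_j(\theta)=R_j(h_0,h_j)L^j_{h_j}(X_j),\qquad \tilde z(\theta)=z-Ez-t.$$
Here $R_j$ is transport along $a_j\to(a_j)_{h_j}\to(a_0)_{h_0}\to a_0$. For $\beta=(\alpha_1,\dots,\alpha_p,v_1,\dots,v_q)\in\mathbb R^{p+qd}$, define the design $Z(\theta)$ by
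$$Z(\theta)^\top\beta=\sum_j\alpha_ju_j(\theta)+\sum_k\tilde z_k(\theta)v_k .$$
Put
$$\Sigma(\theta)=P[Z(\theta)Z(\theta)^\top],\qquad C(\theta)=P[Z(\theta)w(\theta)],\qquad \beta(\theta)=\Sigma(\theta)^{-1}C(\theta).$$
Define $\beta_n(\theta)$ in the same way with $P_n$. An omitted argument means $\theta=0$.

**Definition 3.1 (ROLS; Chen et al., 2026).** The estimator is $\hat\beta=\beta_n(\hat\theta)$, where $\hat\theta$ corresponds to the empirical means. Its target is $\beta^*=\beta(0)$, with components $\alpha_j,v_k$ and residual $\varepsilon=w-Z^\top\beta^*$. The model is *correctly specified* if $E[\varepsilon\mid X,z]=0$. Predictor $j$ is *active* if $\alpha_j\ne0$.

### 3.2 Geometry of the Branch Error

For a continuous function $\varphi$ on $M$, define
$$N_{a,\varphi}(h)=\int_{\mathcal C(a)}\varphi\,|\delta|^2\,|\langle\delta,h\rangle|\,d\mu_a. \tag{2}$$
When $\varphi\ge0$, this is a seminorm on $T_aM$.

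**Theorem 3.2 (Variation of the logarithm).** Fix $a\in M$ and a continuous $\varphi$.

(a) For every ball $B$ of small radius $r$ and all small $h,h'$, we have $\int_B|L_h-L_{h'}|\le Kr^{d-1}|h-h'|$.

(b) The map $h\mapsto\int_M\varphi L_h$ is differentiable at $0$.

(c) The integral (2) converges absolutely, and $\int_M\varphi|\Delta_h|^2=N_{a,\varphi}(h)+o(|h|)$.

Part (b) is known from Qiu et al. (2026), who also bound the volume swept by a moving cut locus. Part (c) is the expansion needed for regression. Appendix A proves all three parts without any assumption on the structure of the cut locus.

If $\varphi>0$ on the cut locus, then $N_{a,\varphi}$ vanishes exactly when $\mathcal C(a)$ is empty. The next theorem assembles classical geometry to decide when that happens. Its proof is in Appendix B.

**Theorem 3.3 (Absence of cleave points).**

(a) $\mathcal C(a)=\varnothing$ if and only if every geodesic from $a$ minimizes up to its first conjugate point.

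(b) If $M$ is not simply connected, then $\mathcal C(a)\ne\varnothing$ for every $a$.

(c) A compact symmetric space has no cleave points if and only if it is simply connected.

(d) A closed surface has $\mathcal C(a)=\varnothing$ for every $a$ if and only if it is a round sphere.

(e) For $d\ge2$ and fixed $a$, the metrics with $\mathcal C(a)\neq\varnothing$ form an open dense set in the $C^\infty$ topology.

## 4 Statistical Properties

Let $\mathcal G_j$ be the $\sigma$-field generated by $z$ and the predictors $X_l$ with $l\ge1$, $l\ne j$.

**Assumption 4.1.**

(i) Each Fréchet mean $a_j$ is unique, $a_j\notin\mathrm{Cut}(a_0)$, and $E|z|^4<\infty$.

(ii) For $j=0,\dots,p$, there is a fixed open set $U_j\supset\mathrm{Cut}(a_j)$ on which the law of $X_j$ given $\mathcal G_j$ has a continuous density bounded by $K$.

(iii) The matrix $\Sigma$ and the Hessians $H_j$ are nonsingular, where $EL^j_h(X_j)=-H_jh+o(|h|)$.

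(iv) For some constants $\gamma_j$,
$$E[w\mid X,z]=\sum_j\gamma_ju_j+s(X,z),$$
where $s$ is continuous in $X$ and $|s|\le K(1+|z|)$.

The Hessians exist by Lemma C.1. The support condition of Chen et al. is the case of (ii) with zero densities. Condition (iv) holds with $\gamma_j=\alpha_j$ under correct specification, and with $\gamma_j=0$ for a continuous regression function of at most linear growth in $z$.

Let $N_j$ be the seminorm (2) at $a_j$ for the marginal density of $X_j$ on $U_j$. Let $G_j$ denote the Gaussian limit of $\sqrt n\,\hat h_j$. Its covariance is $H_j^{-1}\mathrm{Cov}(\mathrm{Log}_{a_j}X_j)H_j^{-\top}$.

### 4.1 Prediction Error

Under correct specification, the excess tangent-space error of a fitted mean $\hat m$ is
$$\mathcal E(\hat m)=P|w-\hat m|^2-P|\varepsilon|^2=P|\hat m-Z^\top\beta^*|^2,$$
where $P$ averages over a new observation.

**Theorem 4.2 (Excess prediction error).** Under Assumption 4.1 and correct specification, the ROLS fit $\hat m=Z(\hat\theta)^\top\hat\beta$ satisfies
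$$\sqrt n\,\mathcal E(\hat m)\Rightarrow\sum_{j=1}^p\alpha_j^2N_j(G_j).$$

The limit is almost surely positive if an active predictor has positive density at one cleave point. The $n^{-1}$ rate then fails, even in zero curvature.

### 4.2 Limit Distribution and Coefficient Tests

Let $e_j$ be the coordinate vector of $\alpha_j$.

**Theorem 4.3 (Limit distribution).** Under Assumption 4.1, there is a centred Gaussian vector $(\zeta,G_1,\dots,G_p)$ such that
$$\sqrt n(\hat\beta-\beta^*)\Rightarrow\zeta-\frac12\Sigma^{-1}\sum_{j=1}^p\gamma_jN_j(G_j)e_j. \tag{3}$$
If every $\gamma_jN_j$ vanishes identically, the limit is centred normal. Otherwise it has nonzero mean and is not normal.

With a single covariate and a correct model, the additional term shrinks the slope toward zero. With several covariates, $\Sigma^{-1}$ passes the bias to correlated ones, including those with coefficient zero. A continuous regression function produces no such term. On a torus, normality can therefore hold for a misspecified model and fail for a correct one.

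Let $\hat\beta^b$ be the pairs-bootstrap estimator, with all means recomputed on the resample. Call the bootstrap *consistent* if the conditional law of $\sqrt n(\hat\beta^b-\hat\beta)$ converges in probability to the law in (3).

**Corollary 4.4 (Pairs bootstrap).** Under Assumption 4.1, the bootstrap is consistent if and only if every $\gamma_jN_j$ vanishes identically. The unconditional limit of $\sqrt n(\hat\beta^b-\hat\beta)$ has $\sqrt2-1$ times the mean of (3).

**Corollary 4.5 (Characterization).** Suppose that Assumption 4.1 holds, the model is correctly specified, and each predictor has positive density on its cut locus. The following are equivalent:

1. $\hat\beta$ is asymptotically normal.
2. The pairs bootstrap is consistent.
3. $\mathcal E(\hat m)=o_P(n^{-1/2})$.
4. Every geodesic from the mean of each active predictor minimizes up to its first conjugate point.

Every point of $M$ is the mean of an active predictor in some such model. Hence these properties hold for all such models exactly when $M$ has no cleave points. Among compact symmetric spaces this means simple connectivity. Among closed surfaces it singles out the round sphere.

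Appendices C and D prove these results.

### 4.3 Corrected Estimators

The first correction discards observations near the cut locus. Fix a smooth function $\chi\ge0$ on $M\times M$ that vanishes near $\{(a,x):x\in\mathrm{Cut}(a)\}$. *Tapered ROLS* gives observation $i$ the weight $\prod_{j\ge1}\chi(\hat a_j,X_{ij})$, where $\hat a_j$ is the unweighted empirical mean.

**Corollary 4.6 (Tapering).** Suppose that Assumption 4.1 holds, the model is correctly specified, and the weighted population Gram matrix is nonsingular. On every closed manifold, tapered ROLS has a centred normal limit around $\beta^*$, and its pairs bootstrap is consistent for that limit.

The second correction uses the jump to locate the predictor means. For $h=(h_1,\dots,h_p)$, put $\hat m_h=Z(\hat h_0,h,\hat t)^\top\hat\beta$. Search over predictor base points within distance $n^{-1/3}$ of the empirical means, and let $\tilde h$ minimize
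$$Q_n(h)=P_n|w(\hat\theta)-\hat m_h|^2$$
to within $1/n$. The *re-anchored* predictor is $\hat m_{\tilde h}$. The re-anchored coefficient is $\tilde\beta=\beta_n(\hat h_0,\tilde h,\hat t)$. Both are computed from the data alone.

**Theorem 4.7 (Re-anchoring).** Suppose that Assumption 4.1 holds, the model is correctly specified, and the support of $Y$ is disjoint from $\mathrm{Cut}(a_0)$.

(a) On every closed manifold, $\mathcal E(\hat m_{\tilde h})=O_P(n^{-1}\log n)$.

(b) If $N_j$ is a norm for each active $j$, then $\mathcal E(\hat m_{\tilde h})=O_P(n^{-1})$, and $|\tilde h_j|=O_P(n^{-1})$ for each active $j$.

(c) Under the hypothesis of (b), $\tilde\beta$ differs by $o_P(n^{-1/2})$ from ROLS with the true predictor means, and has a centred normal limit. On a flat torus its asymptotic covariance is the ordinary sandwich $\Sigma^{-1}E[Z\varepsilon\varepsilon^\top Z^\top]\Sigma^{-1}$.

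The proof is in Appendix E. In case (b), the responses locate the Fréchet mean of a predictor at a faster rate than its own empirical mean does.

## 5 Case Studies

We evaluate the theory on the compact manifolds considered by Chen et al. The calculations are in Appendix F.

**Spheres.** For $d\ge2$, the sphere $S^d$ has no cleave points. Normality and bootstrap consistency therefore extend to full-support predictors satisfying Assumption 4.1.

**Rotations.** On $\mathrm{SO}(3)$, with distance equal to the rotation angle, every half-turn from $a$ is a cleave point. If the density has the constant value $f$ on these half-turns, then $N(h)=16\pi^3f|h|$. Any density that is positive there gives a norm.

**Flat tori.** On $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, take the mean to be $0$ and let $f_k$ be the density of coordinate $k$. Then $N(h)=4\pi^2\sum_kf_k(\pi)|h_k|$, which is a norm for positive densities.

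For an explicit failure of the tests, take $p=2$ and $q=0$. Let the $d$ coordinate pairs of $(X_1,X_2)$ be independent, each with density
$$\frac{4+\cos x+\cos y+\sin x\sin y}{16\pi^2}\quad\text{on }(-\pi,\pi]^2.$$
Put $Y=X_1/4+\varepsilon$. The coordinates of $\varepsilon$ are independent of $X$ and of each other, centred and uniform, with variance $\sigma^2<\pi^2/48$. The model is correct and $\alpha_2=0$.

Let $T$ be the model-based $t$-statistic for $\alpha_2=0$, and let $T^b$ be its studentized pairs-bootstrap version. Then
$$T\Rightarrow g_0+\frac\lambda{\sqrt d}\sum_{k=1}^d|g_k|,\qquad 
T^b\Rightarrow g_0'+\frac\lambda{\sqrt d}\sum_{k=1}^d\big(|g_k+g_k'|-|g_k|\big). \tag{4}$$
The variables $g_k,g_k'$ are independent standard normals, and
$$\lambda=\frac{3\pi\rho}{4\sigma\sqrt{1-\rho^2}}\approx\frac{0.212}{\sigma},\qquad \rho=\frac{3}{4\pi^2-6}.$$

On $\mathbb T^2$ with $\sigma=0.1$, the null limit of $T$ has mean about $2.4$. The asymptotic level of the $t$-test tends to one as $\sigma\to0$. For fixed $\sigma$, the asymptotic level of the bootstrap test tends to one as $d\to\infty$.

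## 6 Conclusions

For full-support predictors, the validity of ROLS inference is decided by whether geodesics lose minimality at conjugate points. This separates $S^2$ from $\mathbb T^2$ and $\mathrm{SO}(3)$. The theorems of Chen et al. remain intact under their support condition, and we make no claim about the $p$-values in their data analyses.

Three questions remain. First, we do not know whether the logarithm in Theorem 4.7(a) can always be removed. Second, re-anchoring should extend to responses that also reach their cut locus. Third, singular Fréchet Hessians, which give smeary means, require a separate analysis of the corrections.

## A Proof of the Variation Formulas (Theorem 3.2)

**Part (a).** For $x\notin\mathrm{Cut}(b)$, the time-one geodesic flow sends $(b,\mathrm{Log}_bx)$ to $(x,\nabla_xc(b,x))$. This flow is bi-Lipschitz on the compact set of vectors of length at most $\operatorname{diam}M$. Work in one of finitely many charts, with coordinate gradient $D_x$ and a Euclidean ball $B$ of radius $r$. Off the relevant cut loci, the bi-Lipschitz property gives
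$$|\mathrm{Log}_bx-\mathrm{Log}_bx'|\le K\big(|x-x'|+|D_xc(b,x)-D_xc(b,x')|\big), \tag{5}$$
$$|L_h(x)-L_{h'}(x)|\le K|D_xc(a_h,x)-D_xc(a_{h'},x)|. \tag{6}$$

The function $\psi(x)=K|x|^2-c(b,x)$ is convex and Lipschitz, uniformly in $b$. The total variation of its Hessian measure is bounded by its distributional Laplacian. Test that Laplacian against a cutoff at scale $r$ and integrate by parts once. This gives $|D^2\psi|(2B)\le Kr^{d-1}$.

By (5) and difference quotients, $x\mapsto\mathrm{Log}_bx$ has total variation at most $Kr^{d-1}$ on $B$, uniformly in $b$.

For a smooth vector field $\xi$ compactly supported in $B$ with $|\xi|\le1$, put
$$F(b)=\int\xi\cdot D_xc(b,x)\,dx=-\int c(b,x)\operatorname{div}\xi\,dx .$$
Dominated convergence gives $\nabla F(b)=\int\mathrm{Log}_bx\,\operatorname{div}\xi\,dx$. By the variation bound, its norm is at most $Kr^{d-1}$. Hence
$$|F(a_h)-F(a_{h'})|\le Kr^{d-1}|h-h'|.$$
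Take the supremum over $\xi$ and apply (6).

**Parts (b) and (c).** Let $S=\mathrm{Cut}(a)\setminus\mathcal C(a)$, which is compact. Put $A(x)=\mathrm{Hess}_a\,c(a,x)$ off the cut locus. We first prove the following for $\varphi$ compactly supported in $M\setminus S$:
$$\int\varphi\Delta_h=-\int\varphi Ah+\int_{\mathcal C(a)}\varphi\,\delta\langle\delta,h\rangle\,d\mu_a+o(|h|), \tag{7}$$
$$\int\varphi|\Delta_h|=\int\varphi|Ah|+\int_{\mathcal C(a)}\varphi|\delta||\langle\delta,h\rangle|\,d\mu_a+o(|h|), \tag{8}$$
$$\int\varphi|\Delta_h|^2=N_{a,\varphi}(h)+o(|h|). \tag{9}$$
By a partition of unity, it suffices to work locally. Away from the cut locus, the formulas follow from $\Delta_h=-Ah+O(|h|^2)$.

Near a cleave point, every shortest vector from $a_h$ lies on one of two smooth branches. This follows from compactness and the inverse function theorem. Thus $c(a_h,x)=\min(c_1,c_2)(h,x)$ with $c_1,c_2$ smooth. Extend $\delta$ as the difference of the branches, and put $y(x)=(c_1-c_2)(0,x)$. Then
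$$(c_1-c_2)(h,x)=y(x)-\langle\delta(x),h\rangle+O(|h|^2),\qquad \nabla y=\tau_1-\tau_2\neq0 .$$

Use $y$ as a coordinate. By the coarea formula, the volume element along $\{y=0\}$ is $d\mu_a\,dy$. Up to a set of volume $O(|h|^2)$, the shortest branch changes exactly on the slab between $y=0$ and $y=\langle\delta,h\rangle$. On this slab,
$$\Delta_h=\operatorname{sign}(\langle\delta,h\rangle)\,\delta+O(|h|).$$
Where the branch does not change, $\Delta_h=-Ah+O(|h|^2)$. Integration proves (7)–(9).

Now let $0\le\varphi\uparrow1$ on $M\setminus S$ in (8). Part (a) bounds the left side by $K|h|$. Letting $h$ tend to zero along each coordinate direction gives
$$\int|A|<\infty,\qquad \int_{\mathcal C(a)}|\delta|^2d\mu_a<\infty .$$
Since $\delta$ is bounded, the integrals in (7) and (9) converge absolutely for every continuous $\varphi$.

It remains to exclude concentration on $S$, which is empty if $d=1$. Given $\eta>0$, use (1) to cover $S$ by finitely many balls centred on $S$ with $\sum_ir_i^{d-1}<\eta$. Take a continuous cutoff $0\le\omega\le1$ supported in their union and equal to one near $S$.

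By part (a) and boundedness of $\Delta_h$, the weight $\varphi\omega$ contributes at most $K\eta|h|$ to the left sides of (7) and (9). The weight $\varphi(1-\omega)$ has already been treated. As $\eta\to0$, its integrals on the right converge to those of $\varphi$ by dominated convergence. This proves (7) and (9) in general. ∎

## B Proof of the Cleave-Point Criteria (Theorem 3.3)

**(a)** The stated condition says that every tangent cut vector is conjugate. A cleave point supplies a nonconjugate one.

Conversely, suppose that a tangent cut vector is nonconjugate. Near it, $\mathrm{Exp}_a$ is bi-Lipschitz, and the tangent cut locus projects radially onto an open subset of the unit sphere. Hence $\mathcal H^{d-1}(\mathrm{Cut}(a))>0$, and (1) gives a cleave point.

**(b)** Take a shortest noncontractible loop based at $a$. Both halves minimize, since a shorter path to the midpoint would form a shorter noncontractible loop with one of them. The midpoint is therefore a cut point. The whole loop lifts to a minimizing geodesic in the universal cover, so the midpoint is not conjugate to $a$. Apply (a).

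**(c)** Crittenden (1962) proved that the cut locus and the first conjugate locus coincide in a simply connected compact symmetric space. Combine this with (a) and (b).

**(d)** On a surface, $\mathrm{Cut}(a)$ is a continuous image of a circle and is connected. If there are no cleave points, it has length zero by (1), so it is a single point $a'$. Every $x$ then satisfies
$$d_M(a,x)+d_M(x,a')=d_M(a,a').$$
Apply this identity at $x=b$ and $x=b'$, and then exchange the roles of $a$ and $b$. It follows that $d_M(a,a')=d_M(b,b')$.

Thus the geodesics from every point first meet again at a single point and at a common distance. By the theorem of Green (1963), such a surface is a round sphere. The converse is immediate.

**(e)** Near a cleave point, the representation $\min(c_1,c_2)$ and the transverse zero set of $c_1-c_2$ persist under small smooth changes of the metric. This proves openness.

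For density, choose two shortest geodesics from $a$ to a farthest point. Let $\psi$ be the squared distance to the first geodesic, multiplied by a nonnegative bump at its midpoint that misses the second. Multiply the metric by $1+\eta\psi$ with small $\eta>0$.

Both geodesics still minimize. The index form of the first gains a nonnegative term. This term is positive on every nonzero normal Jacobi field, because such fields have isolated zeros. The index form is therefore positive definite, and the first geodesic gives a nonconjugate cut vector. Apply (a). ∎

## C Expansion of the Estimator

Assumption 4.1 is in force. Write $\Delta_j=L^j_{h_j}(X_j)-L^j_0(X_j)$.

**Lemma C.1 (Conditional bounds).** For small arguments, the following hold.

1. The oscillation $O_j=\sup_{|h-h'|\le\eta}|L^j_h(X_j)-L^j_{h'}(X_j)|$ satisfies $E[O_j\mid\mathcal G_j]\le K\eta$.
2. $E|\Delta_j||\Delta_l|\le K|h_j||h_l|$ for $j\ne l$.
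3. Let $\varphi$ be continuous in $X_j$ and otherwise $\mathcal G_j$-measurable, with $|\varphi|\le K(1+|z|)$. Then $E[\varphi\Delta_j]$ is differentiable at $h_j=0$.
4. $E|\Delta_j|^2=N_j(h_j)+o(|h_j|)$.

*Proof.* Split each expectation with a cutoff that is compactly supported in $U_j$ and equals one near the cut locus. Where the cutoff differs from one, $L^j_h$ is uniformly smooth in $h$. Theorem 3.2(a) therefore gives
$$E\big[|L_h^j(X_j)-L_{h'}^j(X_j)|\bigm|\mathcal G_j\big]\le K|h-h'|. \tag{10}$$
For $j<l$, the variable $\Delta_l$ is $\mathcal G_j$-measurable, which proves claim 2. Claim 3 follows by applying Theorem 3.2(b) conditionally, with (10) justifying dominated convergence. Claim 4 follows from Theorem 3.2(c), since the marginal density is continuous on $U_j$.

For claim 1, drop the index $j$ and fix $x$. The function $\psi(h)=K|h|^2-c(a_h,x)$ is convex near zero. It has the subgradient
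$$y(h)=2Kh+B(h)L_h(x),\qquad B(h)=(d\mathrm{Exp}_a|_h)^*\,\Gamma_{a\to a_h},$$
where $B$ is smooth and invertible. Subtract from $\psi$ its supporting affine function at $h'$, and call the result $\psi_0\ge0$.

The ball of radius $2\eta$ about $h'$ lies in the convex hull of the $2d$ points $h^{(k)}$ at distance $2\sqrt d\,\eta$ from $h'$ along the coordinate axes. For $|h-h'|\le\eta$, convexity gives
$$\eta|y(h)-y(h')|\le\max_k\psi_0(h^{(k)})\le2\sqrt d\,\eta\max_k|y(h^{(k)})-y(h')|.$$
Hence $O\le K\big(\eta+\sum_k|L_{h^{(k)}}-L_{h'}|\big)$, and (10) applies. ∎

**Lemma C.2 (Population expansion).** For some linear map $J$,
$$\beta(\theta)=\beta^*+J\theta-\tfrac12\Sigma^{-1}\sum_{j=1}^p\gamma_jN_j(h_j)e_j+o(|\theta|).$$

*Proof.* The maps $R_j$ are smooth by Assumption 4.1(i). Let $F_j(h)=Ec((a_j)_h,X_j)$. The cut locus has probability zero, so $F_j$ is differentiable at its minimizer. Thus $F_j(h)=F_j(0)+o(|h|)$.

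The diagonal entries $E|u_j(\theta)|^2=2F_j(h_j)$ are therefore differentiable at zero. Every other entry of $\Sigma(\theta)$ is differentiable by Lemma C.1(2)–(3). So is every entry of $C(\theta)$ belonging to a scalar covariate.

The remaining entries are $C_j(\theta)=E\langle u_j(\theta),w(\theta)\rangle$. Abbreviate $R_j(0,0)$ to $R_j$. By Lemma C.1(1)–(2),
$$C_j(\theta)-C_j(0)=E\langle(R_j(h_0,h_j)-R_j)L^j_0,w\rangle+E\langle u_j,\Delta_0\rangle+E\langle R_j\Delta_j,w\rangle+O(|\theta|^2).$$
The first two terms are differentiable. In the third, replace $w$ by its conditional mean from Assumption 4.1(iv). The contributions of $s$ and of $u_l$ for $l\ne j$ are differentiable by Lemma C.1(3).

The contribution of $u_j$ is $\gamma_jE\langle\Delta_j,L^j_0\rangle$. Polarization and Lemma C.1(4) give
$$E\langle\Delta_j,L_0^j\rangle=F_j(h_j)-F_j(0)-\tfrac12E|\Delta_j|^2=-\tfrac12N_j(h_j)+o(|h_j|).$$
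Substitute into $\beta(\theta)=\Sigma(\theta)^{-1}C(\theta)$. ∎

**Lemma C.3 (Empirical expansion).** For any random sequence $\theta_n\to0$ in probability,
$$\beta_n(\theta_n)=\beta(\theta_n)+\Sigma^{-1}P_n[Z\varepsilon]+o_P(n^{-1/2}). \tag{11}$$
Moreover,
$$\hat h_j=H_j^{-1}P_nL_0^j+o_P(n^{-1/2}). \tag{12}$$
Both statements hold for the bootstrap, with $P_n$ replaced by the resampled measure $P_n^b$ and remainders understood in joint probability.

*Proof.* Consider the entries of $Z(\theta)Z(\theta)^\top$, $Z(\theta)w(\theta)$ and $L^j_{h_j}(X_j)$ for small $\theta$. Their oscillation on a parameter ball of radius $\eta$ is at most $K(1+|z|)(\eta+\sum_jO_j)$. The variables $O_j$ are bounded. Lemma C.1 and the Cauchy–Schwarz inequality therefore bound the $L^2$ norm of this oscillation by $K\eta^{1/4}$.

The class is thus $L^2$-continuous in $\theta$ and has polynomial bracketing numbers. A class with finite bracketing entropy integral is Donsker (van der Vaart and Wellner, 1996, Theorem 2.5.6). By asymptotic equicontinuity, the empirical fluctuations at $\theta_n$ equal those at zero up to $o_P(n^{-1/2})$. Solving the normal equations proves (11).

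The empirical Fréchet functions converge uniformly on $M$, so uniqueness gives $\hat h_j\to0$ in probability. A supergradient at a minimum is zero, so $P_nL^j_{\hat h_j}=0$. Equicontinuity now gives
$$0=-H_j\hat h_j+o_P(|\hat h_j|)+P_nL_0^j+o_P(n^{-1/2}),$$
which proves (12).

For a Donsker class, $\sqrt n(P_n^b-P_n)$ converges conditionally to the same Gaussian process as $\sqrt n(P_n-P)$ (van der Vaart and Wellner, 1996, Theorem 3.6.1). Hence $\sqrt n(P_n^b-P)$ is asymptotically equicontinuous, and the same argument applies. ∎

## D Proofs of the Limit Theorems (Theorems 4.2 and 4.3, Corollaries 4.4–4.6)

**Theorem 4.3.** Put
$$\xi=\big(Z\varepsilon,L_0^0(X_0),\dots,L^p_0(X_p),z-Ez\big),\qquad A_n=\sqrt nP_n\xi .$$
Lemmas C.2 and C.3 give $\sqrt n(\hat\beta-\beta^*)=\Phi(A_n)+o_P(1)$. Here $\Phi$ is a linear map minus the seminorm term in (3), so it is continuous and positively homogeneous. The central limit theorem gives $A_n\Rightarrow A$ with $A$ centred Gaussian. This proves (3).

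Suppose that $\gamma_jN_j\not\equiv0$. Then $X_j$ has positive density on an open set, so $G_j$ is nondegenerate and $EN_j(G_j)>0$. The $j$th coordinate of $\Sigma\Phi(A)$ therefore has nonzero mean.

Up to sign, this coordinate can be written as $V=\langle b,g\rangle-N(g)$, where $g$ is a standard normal vector and $N$ is a nonzero seminorm. Choose $k\ne0$ with $|\langle k,\cdot\rangle|\le N$ and $\langle k,b\rangle\le0$. Then
$$V\le\langle b,g\rangle,\qquad V\le\langle b-k,g\rangle .$$
If $V$ were normal, its upper tail would force its standard deviation to be at most $|b|$. Its lower tail would force that standard deviation to be at least $|b-k|>|b|$. Hence $V$ is not normal. ∎

**Theorem 4.2.** Both $\hat\theta$ and $\hat\beta-\beta^*$ are $O_P(n^{-1/2})$. Uniformly in the new observation,
$$\hat m-Z^\top\beta^*=\sum_j\alpha_jR_j\Delta_j+O_P(n^{-1/2})(1+|z|),$$
with $\Delta_j$ evaluated at $\hat h_j$. Square and integrate. By Lemma C.1, all cross terms are $o_P(n^{-1/2})$, and
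$$\mathcal E(\hat m)=\sum_j\alpha_j^2N_j(\hat h_j)+o_P(n^{-1/2}).$$
Apply (12). If $N_j\not\equiv0$, its kernel is a proper subspace and $G_j$ is nondegenerate, so $N_j(G_j)>0$ almost surely. ∎

**Corollary 4.4.** Put $A_n'=\sqrt n(P_n^b-P_n)\xi$. Lemmas C.2 and C.3 give
$$\sqrt n(\hat\beta^b-\hat\beta)=\Phi(A_n+A_n')-\Phi(A_n)+o_P(1).$$
Conditionally on the data, $A_n'$ converges to an independent copy $A'$ of $A$. If every $\gamma_jN_j$ vanishes, then $\Phi$ is linear and consistency follows.

In general, $A+A'$ has the law of $\sqrt2A$. By homogeneity,
$$E[\Phi(A+A')-\Phi(A)]=(\sqrt2-1)E\Phi(A).$$
Consistency would force the unconditional limit to have the law of $\Phi(A)$. This is impossible when $E\Phi(A)\ne0$. ∎

**Corollary 4.5.** The equivalences follow from the preceding results and Theorem 3.3(a). It remains to construct a model with a prescribed mean $a$.

Let $V$ be the uniform law on $M$, and choose a ball about $a$ on which squared distances are uniformly strongly convex. Take $X_1$ with law $(1-\eta)Q+\eta V$, where $Q$ has a continuous density supported in a much smaller ball. For small $\eta$, translate $Q$ in normal coordinates so that $E\,\mathrm{Log}_aX_1=0$.

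The Fréchet function of $V$ has Lipschitz gradient near $a$, by Theorem 3.2(a). For small $\eta$, the Fréchet function of the mixture is therefore strongly convex on the larger ball and exceeds its value at $a$ outside that ball. Thus $a$ is its unique minimizer and the Hessian is positive definite.

Finally, put $Y=\mathrm{Exp}_a(\alpha\,\mathrm{Log}_aX_1+\varepsilon)$, with small $\alpha\ne0$ and small, bounded, independent, centred noise. Then $Y$ is concentrated near $a$ and $E\,\mathrm{Log}_aY=0$. Hence its mean is $a$, the model is correct, and Assumption 4.1 holds. ∎

**Corollary 4.6.** The weights vanish near every singularity of the predictor logarithms. The weighted Gram matrix is therefore smooth in $\theta$. The weighted cross moment is differentiable by Lemma C.1(3) with $j=0$.

At $\theta=0$, the weighted solution is $\beta^*$, because the weights depend only on $X$. The proof of Lemma C.3 is unaffected by a smooth bounded factor. The preceding arguments thus apply with a linear map $\Phi$. ∎

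## E Proof of the Re-anchoring Rates (Theorem 4.7)

**Basic inequality.** Decompose $\hat m_h-\hat m_0=D_h+E_h$, where
$$D_h=\sum_j\alpha_j\{R_j(0,h_j)L^j_{h_j}-R_j(0,0)L_0^j\},$$
$$E_h=\sum_j\{B_j(h_j)L^j_{h_j}-B_j(0)L^j_0\},\qquad B_j(h_j)=\hat\alpha_jR_j(\hat h_0,h_j)-\alpha_jR_j(0,h_j).$$
Uniformly in $h$, we have $B_j=O_P(n^{-1/2})$ and $|E_h|=O_P(n^{-1/2})$.

The residual $\varepsilon$ is bounded, since both $w$ and its conditional mean are bounded. The class $\{L^j_{h_j}\varepsilon^\top\}$ is centred, and is Donsker by the argument of Lemma C.3. Hence
$$\sup_h|P_n\langle\varepsilon,E_h\rangle|=O_P(n^{-1}).$$
Because $Y$ avoids its cut locus, $w(\hat\theta)-\hat m_0=\varepsilon+r$ with $|r|\le O_P(n^{-1/2})(1+|z|)$.

The true base points are feasible with probability tending to one. On that event, $Q_n(\tilde h)\le Q_n(0)+1/n$. Expand this inequality and use
$$2\langle r,D+E\rangle\le\tfrac12|D+E|^2+2|r|^2,\qquad |D+E|^2\ge\tfrac12|D|^2-|E|^2 .$$
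The result is
$$P_n\varphi_{\tilde h}\le O_P(n^{-1}),\qquad \varphi_h=|D_h|^2-8\langle\varepsilon,D_h\rangle. \tag{13}$$

**Uniform lower bound.** The function $\varphi_h$ depends only on the active coordinates $h_*\in\mathbb R^m$. If $m=0$, then $D_h=0$ and the bound (14) below is trivial, so assume $m\ge1$. These functions are uniformly bounded, and
$$P\varphi_h=P|D_h|^2,\qquad P\varphi_h^2\le KP\varphi_h .$$

Cover a fixed small neighbourhood of zero by cubes of side $1/n$ centred at $k/n$, with $k\in\mathbb Z^m$. Let $\omega_k$ be the oscillation of $\varphi_h$ on cube $k$. It is bounded, and $P\omega_k\le K/n$ by Lemma C.1.

Bernstein's inequality shows that, with probability at least $1-2e^{-x_k}$,
$$P_n\varphi_{k/n}\ge\tfrac12P\varphi_{k/n}-Kx_k/n,\qquad P_n\omega_k\le K(1+x_k)/n .$$
Choose $x_k=x+2m\log(2+|k|)$. The failure probabilities then sum to at most $Ke^{-x}$. Outside this event, every $h$ in cube $k$ satisfies
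$$P_n\varphi_h\ge\tfrac12P\varphi_h-K(1+x_k)/n .$$
Together with (13), this gives
$$P|D_{\tilde h}|^2\le O_P(n^{-1})+Kn^{-1}\log(2+n|\tilde h_*|). \tag{14}$$

**Parts (a) and (b).** We have $\mathcal E(\hat m_{\tilde h})\le2P|D_{\tilde h}|^2+O_P(n^{-1})$ and $\tilde h\to0$ in probability. Thus (14) proves (a).

By Lemma C.1,
$$P|D_h|^2=\sum_j\alpha_j^2N_j(h_j)+o(|h_*|).$$
Under the hypothesis of (b), this is at least $|h_*|/K$ near zero. Therefore (14) implies
$$n|\tilde h_*|\le O_P(1)+K\log(2+n|\tilde h_*|).$$
It follows that $n|\tilde h_*|=O_P(1)$. Substitution in (14) proves (b).

**Part (c).** Put $\tilde\theta=(\hat h_0,\tilde h,\hat t)$, $\theta^\circ=(\hat h_0,0,\hat t)$, and
$$\pi(\theta)=w(\theta)-Z(\theta)^\top\beta^*-\varepsilon .$$
Correct specification gives $P[Z(\theta)\varepsilon]=0$ for every $\theta$. Hence
$$\beta(\theta)-\beta^*=\Sigma(\theta)^{-1}P[Z(\theta)\pi(\theta)]. \tag{15}$$

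The function $\pi$ does not depend on the inactive base points. By (10) and part (b),
$$P\big[(1+|z|)\,|\pi(\tilde\theta)-\pi(\theta^\circ)|\big]=O_P(n^{-1}).$$
Also, $\pi(\theta^\circ)=O_P(n^{-1/2})$ uniformly in the observation. The quantities $P|Z(\tilde\theta)-Z(\theta^\circ)|$ and $\Sigma(\tilde\theta)-\Sigma(\theta^\circ)$ are both $o_P(1)$.

Equation (15) therefore gives $\beta(\tilde\theta)-\beta(\theta^\circ)=o_P(n^{-1/2})$. By (11),
$$\tilde\beta=\beta_n(\theta^\circ)+o_P(n^{-1/2}).$$
The seminorm terms in Lemma C.2 vanish at $\theta^\circ$, so the limit is centred normal.

On a flat torus, $\pi(\theta^\circ)=-\hat h_0+\sum_k\hat t_kv_k$ does not depend on the observation, and $PZ(\theta^\circ)=O(|\hat t|)$. Then (15) is $O_P(n^{-1})$, and (11) gives the stated sandwich covariance. ∎

## F Calculations for the Case Studies

**Seminorms.** On $\mathrm{SO}(3)$, the cut locus is a projective plane of area $8\pi$. At the half-turn with unit axis $e$, we have $\delta=2\pi e$ and $|\tau_1-\tau_2|=2\pi$. Hence
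$$N(h)=4\pi^2\int f\,|\langle e,h\rangle|\,d\mathcal H^2 .$$
The average of $|\langle e,h\rangle|$ over axes is $|h|/2$, which gives the stated formula.

On the torus face $\{x_k=\pi\}$, the jump $\delta$ is $2\pi$ times the $k$th unit vector, and again $|\tau_1-\tau_2|=2\pi$. Substitution in (2) gives the torus formula.

**The torus design.** Each predictor coordinate has density $(4+\cos x)/(8\pi)$. Its Fréchet function is a constant minus $\frac14\cos a$. Thus its mean is $0$, its Hessian is $\frac14$, and its variance is $\nu^2=\pi^2/3-1/2$.

Corresponding coordinates of $X_1$ and $X_2$ have covariance $\frac14$, so their correlation is $\rho=1/(4\nu^2)$. Every response coordinate is centred and supported in a compact subset of $(-\pi/2,\pi/2)$. Assumption 4.1 therefore holds, with
$$\Sigma=d\nu^2\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\qquad N_1(h)=\frac{3\pi}2\sum_k|h_k|,\qquad G_1=4\nu(g_1,\dots,g_d).$$

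The linear map $J$ vanishes. Indeed, the derivatives in the proof of Lemma C.2 involve only the means of the lifted variables and the conditional mean of one predictor coordinate given that the other equals $\pi$. All of these are zero by symmetry. Hence $\zeta\sim\mathcal N(0,\sigma^2\Sigma^{-1})$. It is independent of $G_1$ because $E[\varepsilon\mid X]=0$.

The residual variance and Gram matrix are consistent in both the sample and the resample. The squared standard error of $\sqrt n\,\hat\alpha_2$ therefore tends to $\sigma^2(\Sigma^{-1})_{22}$. Substitute
$$(\Sigma^{-1})_{22}=\frac1{d\nu^2(1-\rho^2)},\qquad(\Sigma^{-1})_{21}=-\rho\,(\Sigma^{-1})_{22},\qquad \alpha_1=\tfrac14$$
into (3) and the bootstrap expansion of Appendix D. This gives (4).

The conditional limit law of $|T^b|$ has a positive density on $(0,\infty)$, so its quantiles determine the asymptotic bootstrap test. Divide the two limits in (4) by $\sqrt d$ and let $d\to\infty$. By the law of large numbers, they converge in probability to $\lambda\sqrt{2/\pi}$ and $(\sqrt2-1)\lambda\sqrt{2/\pi}$, respectively. Every fixed conditional quantile of the second converges to the latter value. The observed statistic therefore exceeds the bootstrap critical value with probability tending to one. ∎
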